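\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Sp{\mathbb{S}}
\def\cE{\mathcal{E}}
\def\cC{\mathcal{C}}
\def\cM{\mathcal{M}}
\def\tr{\mathop{\rm tr}}
\def\pf{\noindent{\bf Proof:} }

\title{On the Uniqueness of Simultaneous\\ $\ell_1$-$\ell_q$ Regularized Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}{\bf ABSTRACT}\end{center}
\begin{quote}
{\small We ask whether $\ell_1$-$\ell_q$ regularized regression of $d$ responses on a common standardized $n\times p$ design selects a well-defined set of covariates when the data are continuously distributed. For the Lasso it does. We show that it does in all dimensions if and only if the conjugate exponent $q'$ is not an even integer. At the exceptional values $q=2,4/3,6/5,\ldots$, the residuals can form an exact weighted spherical design on an open set of data, and then every covariate is selected by some solution. We give a necessary and sufficient condition for this to happen, and determine the smallest number of responses whenever a tight spherical design exists. For $q=2$ we describe all responses with more than one solution and prove a sharp phase transition under random design. For Gaussian noise responses and $1\ll\log(p/n^2)\ll n$, uniqueness along the regularization path is lost at $d\sim n^2/(16\log(p/n^2))$. Beyond this point there are solutions with disjoint supports.}
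\end{quote}

\noindent{\bf Keywords:} $\ell_1$-$\ell_q$ regularization, simultaneous Lasso, group Lasso, uniqueness, standardization, spherical designs, phase transition

\section{Introduction}

We consider the regression of $d$ response vectors, the columns of $Y\in\R^{n\times d}$, on one design matrix $X=(x_1,\ldots,x_p)\in\R^{n\times p}$. The coefficient matrix $B\in\R^{p\times d}$ has rows $b_1^T,\ldots,b_p^T$. The $d$ coefficients of a covariate form a group, and $S(B)=\{j:b_j\ne0\}$ is the set of selected covariates. We write $|\cdot|$ for the Euclidean or Frobenius norm. Throughout, $n\ge2$ and the design is {\it standardized}: every $x_j$ lies on the unit sphere $\Sp\subset\R^n$. Any other common length only rescales the tuning parameter. If the variables are also centered, $n$ should be read as the sample size minus one.

Liu and Zhang (2008) study the penalties $\sum_j\|b_j\|_q$, $1\le q\le\infty$, as a single family. They work with standardized columns, observe that the solution need not be unique, and point out that the simultaneous Lasso of Turlach et al.\ (2005) fits their framework through the block design $I_d\otimes X$. Their theme is that the good properties of the Lasso extend to every $q$. This suggests a basic question about the simultaneous estimator: for which $q$ is the selected set well defined, apart from a null set of data?

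For the Lasso, Tibshirani (2013) proves uniqueness when the columns are in general position. This holds almost surely for continuous designs, standardized or not. Ali and Tibshirani (2019) treat the generalized Lasso, and Schneider and Tardivel (2022) treat polyhedral norms. For grouped variables, Roth and Fischer (2008) and Vogt and Roth (2012) give conditions that are checked on a computed solution. Mishkin and Pilanci (2023) describe the solution polytope of the group Lasso, characterize uniqueness by the linear independence of certain vectors built from the residual, and give a sufficient condition called group general position. Shenouda et al.\ (2024) bound the size of a sparsest solution for a shared design. Closest to the phenomenon studied here, Koelle and Meila (2024) report numerically that a noiseless multi-task problem with $Y=I$ and a special column normalization can have several solutions. We know of no result that decides, for the simultaneous estimator, whether non-uniqueness has positive probability.

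A small example shows what can go wrong. Let $n=d=q=2$, let $X$ consist of two orthonormal bases at an angle of $45^\circ$, and let $Y$ be a large multiple of $I$. Either basis alone supports a solution. One might blame the symmetry, but non-uniqueness survives every small perturbation of $Y$ and of the standardized design. The reason is that the residual is a multiple of an orthogonal matrix, so all unit vectors are equally correlated with it.

We prove that this mechanism, an isometric copy of Euclidean space inside $\ell_{q'}^d$, is the only one that can make the selection ambiguous with positive probability. The answer to the question therefore depends on the arithmetic of $q$. The correspondence between such isometries and spherical designs is classical (Reznick, 1992; Lyubich and Vaserstein, 1993). The new points are that it governs uniqueness in regression, and that the estimator itself turns noise into an exact design. For $q=2$ the problem becomes one of membership in the cone generated by the matrices $x_jx_j^T$. Membership of the identity is studied in the theory of scalable frames (Cahill and Chen, 2013; Chen et al., 2015). We find the sharp threshold for an arbitrary positive definite matrix when $p/n^2\to\infty$.

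Section \ref{sec.setup} defines the estimator and summarizes the results. Section \ref{sec.unique} proves generic uniqueness, and Section \ref{sec.even} treats the exceptional exponents. Section \ref{sec.two} establishes the phase transition for $q=2$. Section \ref{sec.disc} discusses the assumptions and what remains open.

\section{Simultaneous $\ell_1$-$\ell_q$ Regularized Regression}\label{sec.setup}

For $\lambda>0$ and $1\le q\le\infty$, a {\it solution} is a minimizer in
\begin{equation}\label{eq.est}
V(X,Y)=\min_{B\in\R^{p\times d}}\Bigl\{\frac12|Y-XB|^2+\lambda\sum_{j=1}^p\|b_j\|_q\Bigr\}.
\end{equation}
Let $1/q+1/q'=1$. The loss is strictly convex in $XB$, so all solutions have the same residual. We write it as $\lambda U$, where $U=(u_1,\ldots,u_d)\in\R^{n\times d}$. For $1<q<\infty$ put
\[
\psi(v)=\bigl({\rm sign}(v_l)|v_l|^{q'-1}\bigr)_{l=1}^d,\qquad A_U(x)=x\,\psi(U^Tx)^T\in\R^{n\times d}.
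\]
The subgradient condition and the equality case of H\"older's inequality give the following standard statement.

\begin{proposition}\label{prop.kkt} (KKT conditions) A matrix $B$ is a solution if and only if $U=(Y-XB)/\lambda$ satisfies $\|U^Tx_j\|_{q'}\le1$ and $x_j^TUb_j=\|b_j\|_q$ for all $j$. For $1<q<\infty$, the second condition says that $b_j=t_j\psi(U^Tx_j)$, where $t_j=\|b_j\|_q$ vanishes unless $\|U^Tx_j\|_{q'}=1$. In that case
\begin{equation}\label{eq.rep}
Y=\lambda U+\sum_{j=1}^pt_jA_U(x_j),\qquad t_j\ge0.
\end{equation}
\end{proposition}

\begin{definition} (Isometric residuals) Let
\[
\cE=\{U\in\R^{n\times d}:\ \|U^Tx\|_{q'}=|x|\ \mbox{for all }x\in\R^n\}.
\]
\end{definition}

Because the design is standardized, a matrix $U\in\cE$ satisfies all $p$ constraints with equality. Hence, {\it if (\ref{eq.rep}) holds with $U\in\cE$, the solutions correspond one-to-one to the vectors $t\ge0$ that satisfy (\ref{eq.rep})}.

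\begin{definition} (Generic uniqueness) Give $\Omega=\Sp^p\times\R^{n\times d}$ the product of surface and Lebesgue measures. The estimator is generically unique if (\ref{eq.est}) has exactly one solution for almost every $(X,Y)\in\Omega$.
\end{definition}

By scaling, this property does not depend on $\lambda$. Write $N_k=\binom{n+k-1}{k}$ and $L=\log(p/n^2)$. The main results are as follows.

\begin{center}
\begin{tabular}{lp{9.3cm}l}
$q'$ not an even integer: & the selected set is unique for almost all data & (R1)\\[5pt]
$q'=2k$: & generically unique if $d<N_k$, but not if $d\ge N_{2k}$ and $p>N_{2k}$; the bound $N_k$ is attained exactly when a tight $(2k+1)$-design exists & (R2)\\[5pt]
$q'=2k$, $d,p\to\infty$: & under pure noise, solutions with disjoint supports exist with probability tending to one & (R3)\\[5pt]
$q=2$, $L\to\infty$: & a sharp transition occurs where a sphericity statistic of $Y$ equals $L$ & (R4)
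\end{tabular}
\end{center}

We use some facts about sets definable in the real field with exponentiation, which is o-minimal (Wilkie, 1996). This class contains the semialgebraic sets and the graph of $v\mapsto|v|^q$, and is closed under Boolean operations and projections. So $V$, $U$ and the solution set are definable in terms of $(X,Y)$. A definable set of positive measure has an interior point. A definable function on an open set is $C^1$ on a dense open subset. A definable family of nonempty sets has a definable selection. Every definable set is a finite disjoint union of definable $C^1$ manifolds. Finally, a definable union of sets of dimension at most $a$, indexed by a set of dimension $b$, has dimension at most $a+b$. See van den Dries (1998, Chapters 3, 4, 6 and 7).

\section{Generic Uniqueness}\label{sec.unique}

We start with a local form of the classical fact that $\ell_{q'}^d$ contains a Euclidean plane only if $q'$ is an even integer (see Lyubich and Vaserstein, 1993).

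\begin{lemma}\label{lem.local}
Let $1\le q'<\infty$. If $\|U^Tx\|_{q'}=1$ on a nonempty open subset of $\Sp$, then $q'$ is an even integer and $U\in\cE$.
\end{lemma}

\pf Discard the zero columns of $U$. Choose $x$ in the open set with $u_l^Tx\ne0$ for all $l$, and a unit vector $v\perp x$. By homogeneity, for small real $z$,
\[
\sum_l|u_l^Tx|^{q'}(1+a_lz)^{q'}=(1+z^2)^{q'/2},\qquad a_l=u_l^Tv/u_l^Tx .
\]
The left side is holomorphic in a strip around the imaginary axis, where each $1+a_lz$ has positive real part. Putting $z=iy$, we see that $(1-y^2)^{q'/2}$, $|y|<1$, extends to a smooth function on $\R$. This forces $q'/2$ to be an integer. Then $\|U^Tx\|_{q'}^{q'}$ and $|x|^{q'}$ are polynomials that agree on an open cone, so they agree everywhere. $\Box$

\begin{theorem}\label{thm.unique} Let $n\ge2$ and $d,p\ge1$.

(i) Let $1<q<\infty$ and $\lambda>0$. For almost every $(X,Y)\in\Omega$, either the solution is unique or $U\in\cE$. In particular, the estimator is generically unique if $q'$ is not an even integer. It is also generically unique for $q=1$.

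(ii) Let $q=\infty$. For almost every $X\in\Sp^p$, and for all $Y$ and $\lambda$, all solutions have the same row norms $\|b_j\|_\infty$, and hence the same selected set.
\end{theorem}

\begin{remark}
Deducing generic properties of an optimization problem from perturbations of its data is a familiar method (Spingarn and Rockafellar, 1979; Bolte et al., 2011). The perturbation that settles uniqueness at once is a change of the column lengths, and standardization forbids exactly that. We rotate the columns instead. For $q=\infty$ we make no claim about coefficients below the row maximum, which the penalty does not see.
\end{remark}

\pf (i) By Proposition \ref{prop.kkt}, a solution is determined by its row norms $t$. Fix $j$, and consider the definable set of $(X,Y)$ for which $U\notin\cE$ and two solutions have different values of $t_j$. Suppose it has positive measure. Then it contains an open set $O$ on which $V$ is $C^1$. We may take $O$ to be a product of connected open subsets of the factors of $\Omega$.

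Take a point of $O$ and any solution $B$ at that point. With $B$ fixed, the objective in (\ref{eq.est}) minus $V$ is a nonnegative $C^1$ function on $O$ that vanishes at the point. Its gradient vanishes there too. With $P_j=I-x_jx_j^T$, this gives
\begin{equation}\label{eq.env}
\nabla_YV=\lambda U,\qquad \nabla_{x_j}V=-\lambda P_jUb_j=-\lambda t_jP_jU\psi(U^Tx_j),
\end{equation}
where the second gradient is taken along the sphere. The second identity holds for two values of $t_j$, so $\nabla_{x_j}V=0$ throughout $O$. Thus $V$ does not depend on $x_j$ in $O$. By the first identity, neither does $U$.

At each point of $O$ one of the two values of $t_j$ is positive, so $\|U^Tx_j\|_{q'}=1$. Moving $x_j$ alone, we find that a fixed $U$ satisfies this equation on an open subset of $\Sp$. Lemma \ref{lem.local} gives $U\in\cE$, a contradiction. The lemma also shows that $\cE$ is empty unless $q'$ is even.

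For $q=1$ the problem splits into $d$ problems with one response. For $d=1$ all exponents give the same estimator, and $\cE$ is empty because $n\ge2$. So this known case follows as well.

(ii) Suppose two solutions $B,B'$ have different row norms. Let $J=\{j:\|U^Tx_j\|_1=1\}$ and $\omega_{jl}={\rm sign}(u_l^Tx_j)$ for $j\in J$. By Proposition \ref{prop.kkt}, both solutions vanish outside $J$, and $\Delta_j=b_j-b_j'$, $\tau_j=\|b_j\|_\infty-\|b'_j\|_\infty$ solve the linear system
\begin{equation}\label{eq.lin}
\sum_{j\in J}x_j\Delta_j^T=0,\qquad \Delta_{jl}=\tau_j\omega_{jl}\ \mbox{ whenever }\omega_{jl}\neq0 .
\end{equation}
Moreover, every solution $(\Delta,\tau)$ of (\ref{eq.lin}) satisfies $\sum_j\tau_j=\sum_jx_j^TU\Delta_j=0$.

Fix one of the finitely many patterns $(J,\omega)$. Call $X$ bad if (\ref{eq.lin}) has a solution with $\tau\ne0$, while all its solutions have $\sum_j\tau_j=0$. It suffices to show that the bad set is null. Badness is determined by the ranks of three matrices: that of (\ref{eq.lin}), that of (\ref{eq.lin}) with the equation $\sum_j\tau_j=0$ added, and that of (\ref{eq.lin}) with the equations $\tau=0$ added. Their minors are analytic on the connected manifold $\Sp^p$, so each rank is constant almost everywhere. The bad set is therefore null or of full measure.

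In the second case there is an $X$ such that $(\varepsilon_1x_1,\ldots,\varepsilon_px_p)$ is bad for all signs $\varepsilon_j$. Take a solution $(\Delta,\tau)$ for $X$ with $\tau\ne0$. Then $(\varepsilon_j\Delta_j,\varepsilon_j\tau_j)_{j\in J}$ solves the system for the signed design. Hence $\sum_j\varepsilon_j\tau_j=0$ for all signs, which is impossible. $\Box$

\section{Non-uniqueness for Even Conjugate Exponents}\label{sec.even}

In this section $q'=2k$. Let $H_m$ be the space of real forms of degree $m$ in $n$ variables. It has dimension $N_m$ and is spanned by the powers $x\mapsto(v^Tx)^m$. Put $Q(x)=|x|^{2k}$, and let $\mu$ be the rotation invariant measure on $\Sp$ with $\int(v^Tx)^{2k}d\mu(v)=Q(x)$. Define $\Phi:\R^{n\times d}\to H_{2k}$ by $\Phi(U)(x)=\sum_l(u_l^Tx)^{2k}$. Then $\cE=\Phi^{-1}(Q)$. Since the powers span $H_{2k}$,
\begin{equation}\label{eq.cub}
U\in\cE\quad\Longleftrightarrow\quad\sum_{l=1}^dF(u_l)=\int F\,d\mu\ \mbox{ for all }F\in H_{2k}.
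\end{equation}
That is, the directions of the residuals form a weighted spherical design. Let $\cC_X\subset H_{2k}$ be the convex cone generated by the forms $x\mapsto(x_j^Tx)^{2k}$, $j\le p$.

\begin{lemma}\label{lem.cone}
Fix $n$ and $k$, and let the $x_j$ be independent and uniform on $\Sp$. There is a ball around $Q$ that is contained in $\cC_X$ with probability tending to one as $p\to\infty$.
\end{lemma}

\pf A nonzero linear functional that is nonnegative on all powers is positive at $Q$, by integration against $\mu$. So $Q$ is interior to the cone generated by all powers. Choose a simplex in that cone with $Q$ in its interior. Its vertices are positive combinations of the powers of finitely many unit vectors $v_i$. If each $v_i$ is replaced by a close enough vector, the new simplex still contains a fixed ball around $Q$. With probability tending to one, each $v_i$ has some $x_j$ that close. $\Box$

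\subsection{An Exact Criterion}

Let $\rho(U)$ be the rank of the derivative $\Phi'(U)$. We have $(\Phi'(U)W)(x)=2k\langle A_U(x),W\rangle$, so
\begin{equation}\label{eq.span}
{\rm span}\{A_U(x):x\in\Sp\}=(\ker\Phi'(U))^\perp ,
\end{equation}
and this space has dimension $\rho(U)$. The tangent space at $U$ of a manifold contained in $\cE$ lies in $\ker\Phi'(U)$. Such a manifold therefore has dimension at most $nd-\rho(U)$. We call $U\in\cE$ {\it regular} if $\cE$ contains a $C^1$ manifold through $U$ of exactly this dimension.

\begin{theorem}\label{thm.crit}
Generic uniqueness fails if and only if there is a regular $U_0\in\cE$ with $\rho(U_0)<p$. In that case, on a nonempty open subset of $\Omega$, one solution selects all $p$ covariates and another selects at most $\rho(U_0)$.
\end{theorem}

\pf Let $U_0$ be regular, with manifold $\cM$ and $\rho=\rho(U_0)<p$. By (\ref{eq.span}) we can choose a design $X_0$ for which $A_{U_0}(x_1),\ldots,A_{U_0}(x_\rho)$ is a basis of the normal space of $\cM$ at $U_0$. For $U\in\cM$ and $t\in\R^\rho$ put
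\[
\Psi_\eta(X,U,t)=\lambda U+\sum_{j\le\rho}t_jA_U(x_j)+\eta\sum_{j>\rho}A_U(x_j).
\]
The derivative of $\Psi_0$ in $(U,t)$ at $(X_0,U_0,0)$ is an isomorphism onto $\R^{n\times d}$. For small $\eta>0$ the same holds for $\Psi_\eta$ at $(X_0,U_0,(\eta,\ldots,\eta))$. Apply the inverse function theorem to $(X,U,t)\mapsto(X,\Psi_\eta)$. It yields an open set of $(X,Y)$ for which (\ref{eq.rep}) holds with $U\in\cM$ and all $p$ weights positive. This gives a solution with full support. Since $\rho(U)\le\rho$ on $\cM$, Carath\'eodory's theorem for cones gives another with at most $\rho$ positive weights.

Conversely, partition $\cE$ into finitely many semialgebraic $C^1$ manifolds $\cM$, on each of which $\rho$ is constant. Fix $X$. If the solution is not unique and $U\in\cM$, the matrices $A_U(x_j)$ are linearly dependent. Their span then has dimension at most $\min(\rho,p-1)$. By (\ref{eq.rep}), the set of such $Y$ has dimension at most
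\[
\dim\cM+\min(\rho,p-1).
\]
This is less than $nd$ unless $\dim\cM=nd-\rho$ and $\rho<p$. So if there is no regular point with $\rho<p$, all these sets are null. Fubini's theorem and Theorem \ref{thm.unique} then give generic uniqueness. $\Box$

\subsection{The Critical Number of Responses}

Let $d^*(n,q)$ be the least $d$ for which generic uniqueness fails for some $p$. A {\it tight spherical $(2k+1)$-design} is a set of $N_k$ antipodal pairs in $\Sp$ on which every polynomial of degree at most $2k+1$ has the same average as on $\Sp$ (Delsarte et al., 1977).

\begin{theorem}\label{thm.dstar} Let $q'=2k$.

(i) We have $N_k\le d^*(n,q)\le N_{2k}$. Generic uniqueness fails whenever $d\ge N_{2k}$ and $p>N_{2k}$.

(ii) We have $d^*(n,q)=N_k$ if and only if $\Sp$ contains a tight $(2k+1)$-design. In that case, for $d=N_k$, the estimator is generically unique if and only if $p\le nd-n(n-1)/2$.
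\end{theorem}

\begin{remark}
The known tight designs (see Bannai and Bannai, 2009) give the following values.
\begin{center}
\begin{tabular}{c|cccccccc}
$n$ & any & $2$ & $3$ & $7$ & $23$ & $8$ & $23$ & $24$\\ \hline
$q$ & $2$ & $2k/(2k-1)$ & $4/3$ & $4/3$ & $4/3$ & $6/5$ & $6/5$ & $10/9$\\
$d^*$ & $n$ & $k+1$ & $6$ & $28$ & $276$ & $120$ & $2300$ & $98280$
\end{tabular}
\end{center}
For example, when $n=3$ and $q=4/3$, non-uniqueness first has positive probability with six responses and sixteen covariates. The six residuals then point along the diagonals of a regular icosahedron. The last column comes from the Leech lattice.
\end{remark}

\pf (i) The lower bound is the classical one for cubature formulas. Let $f_1,\ldots,f_{N_k}$ be an orthonormal basis of $H_k$ in $L^2(\mu)$, and let $\Gamma(U)=(f_a(u_l))$, an $N_k\times d$ matrix. If $U\in\cE$, then $\Gamma\Gamma^T=I$ by (\ref{eq.cub}), so $d\ge N_k$.

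For the upper bound, take independent uniform vectors on $\Sp$. A proper subspace of $H_{2k}$ contains the $2k$-th power of such a vector with probability zero. So, almost surely, $Q$ and any $N_{2k}-1$ of the powers are linearly independent. By Lemma \ref{lem.cone} and Carath\'eodory's theorem, $Q$ is thus a positive combination of exactly $N_{2k}$ linearly independent powers. Absorb the weights into the vectors and add zero columns to obtain $U\in\cE$. Varying the lengths of the nonzero columns shows that $\Phi'(U)$ is onto. Hence $U$ is regular with $\rho(U)=N_{2k}$, and Theorem \ref{thm.crit} applies.

(ii) Let $d=N_k$. By (\ref{eq.cub}), a tight design gives an element of $\cE$: take one point of each pair and rescale. Conversely, let $U\in\cE$. Now $\Gamma$ is square, so $\Gamma^T\Gamma=I$. The addition formula for the spherical harmonics of degrees $k,k-2,\ldots$ states that
\begin{equation}\label{eq.add}
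\sum_af_a(u)f_a(v)=c\,|u|^k|v|^k\,C_k^{(n/2)}\Bigl(\frac{u^Tv}{|u||v|}\Bigr),\qquad c>0 .
\end{equation}
The Gegenbauer polynomial $C_k^{(n/2)}$ has simple zeros and is positive at $1$. The diagonal of $\Gamma^T\Gamma=I$ shows that the $u_l$ have equal lengths, and the other entries show that no two are parallel. So the points $\pm u_l/|u_l|$ form a tight design.

By Theorem \ref{thm.crit}, it remains to show that every such $U$ is regular with $\rho(U)=nd-n(n-1)/2$. Let $W\in\ker\Phi'(U)$ and $\Gamma_\varepsilon=\Gamma(U+\varepsilon W)$. The identities in (\ref{eq.cub}) hold for $U+\varepsilon W$ up to $O(\varepsilon^2)$, so $\Gamma_\varepsilon\Gamma_\varepsilon^T=I+O(\varepsilon^2)$. As $\Gamma_\varepsilon$ is square, also $\Gamma_\varepsilon^T\Gamma_\varepsilon=I+O(\varepsilon^2)$.

By (\ref{eq.add}), the diagonal entries show that the column lengths have zero derivative at $\varepsilon=0$. Since the zeros of $C_k^{(n/2)}$ are simple, the other entries show the same for the cosines between columns. Therefore $U^TW+W^TU=0$. The matrix $U$ has rank $n$. Multiplying on the left by a left inverse of $U^T$ gives $W=AU$ for some $n\times n$ matrix $A$. Then $U^T(A+A^T)U=0$, so $A$ is skew-symmetric. Thus $\ker\Phi'(U)$ is the tangent space of the orbit of $U$ under the orthogonal group. This orbit lies in $\cE$ and has dimension $n(n-1)/2$. $\Box$

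\subsection{Many Responses}

The open sets found above could be very small. We now show that with many responses non-uniqueness is the typical behavior.

\begin{theorem}\label{thm.typical}
Fix $n\ge2$, $q'=2k$ and $0<\theta<1$. Let the $x_j$ be independent and uniform on $\Sp$, and let $Y$ have independent $\mathcal N(0,\sigma^2)$ entries. Put $\lambda=\theta\lambda_0$, where $\lambda_0=\sigma\bigl((2k-1)!!\,d\bigr)^{1/(2k)}$. With probability tending to one as $d,p\to\infty$, there are two solutions with disjoint nonempty supports.
\end{theorem}

\begin{remark}
The solution is zero exactly when $\lambda\ge\max_j\|Y^Tx_j\|_{2k}$. By the law of large numbers, this bound is $(1+o_P(1))\lambda_0$. So the theorem applies at every fixed fraction of the nontrivial range of $\lambda$. If $q'$ is not an even integer, the same event has probability zero by Theorem \ref{thm.unique}, for $Y$ independent of $X$.
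\end{remark}

\pf Let $\mathcal P\subset H_{2k}$ be the open convex cone of forms whose Hessian is positive definite on $\Sp$. It contains $Q$, and its elements are convex and nonnegative. For $F\in\mathcal P$ let
\[
e_F(y)=\min_r\Bigl\{\tfrac12|y-r|^2+F(r)\Bigr\}\in\bigl[0,\tfrac12|y|^2\bigr].
\]
The minimizer $r_F(y)$ is the unique solution of $y=r+\nabla F(r)$. It is smooth in $(F,y)$ and is a diffeomorphism in $y$. The function $F\mapsto e_F(y)$ is concave, and its derivative in the direction $F_1$ is $F_1(r_F(y))$.

Let $y\sim\mathcal N(0,\sigma^2I)$. The vector $r_{aQ}(y)$ has a rotation invariant law, and its length decreases continuously from $|y|$ to $0$ as $a$ goes from $0$ to $\infty$. Since $\theta<1$, we can choose $a>0$, not depending on $d$, so that $r_0=r_{aQ}(y)$ satisfies $\E(r_0^Tx)^{2k}=\lambda^{2k}Q(x)/d$. With $y_1,\ldots,y_d$ the columns of $Y$, define the concave functions
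\[
G(F)=\E e_F(y)-\E F(r_0),\qquad G_d(F)=\frac1d\sum_{l=1}^de_F(y_l)-\E F(r_0).
\]
Using $r_0$ as a candidate in the minimum gives $G(F)\le\frac12\E|y-r_0|^2=G(aQ)$. Equality forces $r_F(y)=r_0$, and hence $\nabla F(r_0)=a\nabla Q(r_0)$, almost surely. As $r_0$ has a density, this means $F=aQ$. So $aQ$ is the unique maximizer of $G$.

By Lemma \ref{lem.cone}, there is a closed ball $\mathcal B\subset\mathcal P$ around $aQ$ that, with probability tending to one, lies in the cone generated by the first half of the columns and in the cone generated by the second half. By the law of large numbers and concavity, $G_d\to G$ uniformly on $\mathcal B$ (Rockafellar, 1970, Theorem 10.8). So, with probability tending to one, $G_d$ has a maximizer $F$ in the interior of $\mathcal B$.

Put $u_l=r_F(y_l)/\lambda$. The derivative of $G_d$ at $F$ vanishes in the direction $r\mapsto(r^Tx)^{2k}$. This gives $\sum_l(u_l^Tx)^{2k}=Q(x)$ for every $x$, that is, $U\in\cE$. For any representation $F(r)=\sum_jc_j(x_j^Tr)^{2k}$ with $c_j\ge0$, the equations $y_l=\lambda u_l+\nabla F(\lambda u_l)$ are (\ref{eq.rep}) with $t_j=2k\lambda^{2k-1}c_j$. Each half of the columns provides such a representation, and $F\ne0$. $\Box$

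\section{Phase Transition for the Group Lasso}\label{sec.two}

From now on $q=2$. We identify quadratic forms with symmetric matrices, so that $\cC_X$ is the cone generated by the $x_jx_j^T$ in a space of dimension $N_2=n(n+1)/2$. For real $\lambda$ put
\[
M_\lambda=(YY^T)^{1/2}-\lambda I ,
\]
and let $s_1\ge\cdots\ge s_n\ge0$ be the eigenvalues of $(YY^T)^{1/2}$. The letters $c,C$ denote positive absolute constants.

\subsection{Fixed Design}

\begin{theorem}\label{thm.two}
For almost every $X\in\Sp^p$, the following holds for all $d$, $Y$ and $\lambda>0$. The solution is not unique if and only if $p>N_2$ and $M_\lambda$ lies in the interior of $\cC_X$. In that case the fit $XB$ is obtained from $Y$ by subtracting $\lambda$ from each singular value, the solutions form a polytope of dimension $p-N_2$, and some solution selects every covariate.
\end{theorem}

\begin{remark}
In particular, the solution is unique whenever $\lambda\ge s_n$. In a linear model with fewer than $n$ relevant covariates, $s_n$ is at most the spectral norm of the noise. So in such a model the ambiguity only affects values of $\lambda$ below that level.
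\end{remark}

\pf We first show that, for almost every $X$, non-uniqueness forces $UU^T=I$. Let two solutions have row norms $t\ne t'$. Put $a=t-t'$ and $J=\{j:a_j\ne0\}$. Then
\begin{equation}\label{eq.dep}
|U^Tx_j|=1\ \mbox{ and }\ a_j\neq0\quad(j\in J),\qquad\sum_{j\in J}a_jx_jx_j^TU=0 .
\end{equation}
Fix $d$ and $J$. Suppose that the set of $X$ for which (\ref{eq.dep}) has a solution $(U,a)$ with $UU^T\ne I$ has positive measure. Then on some open set we can choose such a solution as a $C^1$ function of $X$. We may also assume that every set of at most $n$ columns is linearly independent there.

Differentiate $\frac12|U^Tx_j|^2=\frac12$ along a tangent direction $(\dot x_1,\ldots,\dot x_p)$, multiply by $a_j$ and sum over $J$. The terms containing $\dot U$ cancel by (\ref{eq.dep}), leaving $\sum_{j\in J}a_j\dot x_j^TUU^Tx_j=0$. The vectors $\dot x_j\perp x_j$ are arbitrary, so $UU^Tx_j$ is parallel to $x_j$. As $|U^Tx_j|=1$, it equals $x_j$. By (\ref{eq.dep}), the $x_j$ with $j\in J$ are linearly dependent. So there are more than $n$ of them and they span $\R^n$. Hence $UU^T=I$, a contradiction.

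If $UU^T=I$, then (\ref{eq.rep}) reads $Y=(\lambda I+\sum_jt_jx_jx_j^T)U$. This implies
\begin{equation}\label{eq.M}
M_\lambda=\sum_jt_jx_jx_j^T,\qquad t\ge0 .
\end{equation}
Conversely, if (\ref{eq.M}) holds, then $YY^T$ is invertible, $U=(YY^T)^{-1/2}Y$ lies in $\cE$, and (\ref{eq.rep}) holds. The solutions then correspond to the vectors $t$ in (\ref{eq.M}), and the fit is $M_\lambda U$. So the solution is not unique exactly when (\ref{eq.M}) has two solutions.

For almost every $X$, every set of at most $N_2$ of the matrices $x_jx_j^T$ is linearly independent. So (\ref{eq.M}) has at most one solution if $p\le N_2$. Let $p>N_2$. If $M_\lambda$ is on the boundary of $\cC_X$, its representations use only the generators in a supporting hyperplane. There are fewer than $N_2$ of these, so the representation is unique. If $M_\lambda$ is interior, then $M_\lambda-\eta\sum_jx_jx_j^T\in\cC_X$ for small $\eta>0$. So (\ref{eq.M}) has a strictly positive solution, and its solution set has dimension $p-N_2$. $\Box$

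\subsection{Random Design}

For positive definite $M$ put
\[
D(M)=\frac n2\log\frac{\tr M}{n}-\frac12\log\det M ,
\]
and put $D(M)=\infty$ otherwise. Up to a constant factor, this is the logarithm of the sphericity statistic of Mauchly (1940). It is scale invariant. If $\tr M=n$ and $M$ has eigenvalues $m_i$, then $D(M)=\sum_i\varphi(m_i)$, where $\varphi(m)=(m-1-\log m)/2$. Integrating $\varphi'$ gives
\begin{equation}\label{eq.phi}
\varphi(m)\ge\frac{(m-1)^2}{4\max(m,1)},\qquad\mbox{and so}\quad\varphi(m)\ge\frac m8\ \mbox{ for }m\ge4 .
\end{equation}

\begin{theorem}\label{thm.phase}
Let the $x_j$ be independent and uniform on $\Sp$, as for a standardized Gaussian design, and let $L=\log(p/n^2)$. Each of the following events has probability tending to one as $L\to\infty$, uniformly in $n\ge2$.

(i) For all $d$, $Y$ and $\lambda>0$ with $D(M_\lambda)\le L-L^{4/5}$, there are two solutions with disjoint nonempty supports.

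(ii) For a given $Y$, the solution is unique for all $\lambda>0$ with $D(M_\lambda)\ge L+L^{4/5}$. Here the convergence is also uniform in $d$ and $Y$.
\end{theorem}

\begin{remark}
In (i) the responses may depend on the design in any way, and the proof gives a solution supported on any prescribed half of the covariates. So in a linear model with at most $p/2$ relevant covariates, under the condition in (i), some solution selects none of them.
\end{remark}

Hayakawa, Lyons and Oberhauser (2023) show that halfspace depth determines the number of random points needed to capture a given point, up to a factor of the order of the dimension. Here that factor is $n^2$, which changes the threshold when $p$ is polynomial in $n$. So we must both estimate the depth and show that the factor is really present. The next two lemmas do this. The first combines a change of measure, in the spirit of Dyer et al.\ (1992), with hypercontractivity, which Hayakawa, Oberhauser and Lyons (2023) use to bound the depth of the mean.

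\begin{lemma}\label{lem.depth}
Let $M$ be positive definite, $D=D(M)$, and let $x$ be uniform on $\Sp$. For every symmetric $W\ne0$ with $\tr(WM)\ge0$,
\[
\P(x^TWx>0)\ge\exp\bigl(-D-C(1+D)^{3/4}\bigr).
\]
\end{lemma}

\pf We may assume that $M={\rm diag}(m_i)$ and $\tr M=n$, and we may replace $x$ by $g\sim\mathcal N(0,I)$. Let $\kappa=4+\sqrt D$, and let $\varepsilon_i$ be independent uniform signs. Define
\[
h_i=\sqrt{m_i}\,g_i\quad\mbox{if }m_i\le\kappa,\qquad h_i=g_i+\varepsilon_i\sqrt{m_i-1}\quad\mbox{if }m_i>\kappa .
\]
The $h_i$ are independent and symmetric, with $\E h_i^2=m_i$ and $\E h_i^4\le3m_i^2$.

We first show that $h^TWh$ is positive with constant probability. Write $Z=h^TWh-\tr(WM)=Z_1+Z_2$, where $Z_1=\sum_iW_{ii}(h_i^2-m_i)$ and $Z_2=\sum_{i\ne j}W_{ij}h_ih_j$. These two parts are uncorrelated. Bonami's lemma gives $\E Z_2^4\le81(\E Z_2^2)^2$ (O'Donnell, 2014, Corollary 9.6). Each $h_i^2-m_i$ is a quadratic polynomial in one standard normal variable, $g_i$ or $\varepsilon_ig_i$. By Gaussian hypercontractivity it obeys the same moment inequality. So does $Z_1$, since its terms are independent and centered. Hence $\E Z^4\le324(\E Z^2)^2$. Also $\E Z=0$, and $\E Z^2>0$ because $h$ has a density. By the Cauchy--Schwarz and H\"older inequalities,
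\begin{equation}\label{eq.pos}
\P(h^TWh>0)\ge\P(Z>0)\ge\frac{(\E|Z|)^2}{4\E Z^2}\ge\frac{(\E Z^2)^2}{4\E Z^4}\ge\frac1{1296}.
\end{equation}

Let $\Lambda=\sum_i\Lambda_i$ be the logarithm of the ratio of the density of $h$ to that of $g$, evaluated at $h$. For $m_i\le\kappa$,
\[
\Lambda_i=\varphi(m_i)+\tfrac12(m_i-1)(g_i^2-1).
\]
For $m_i>\kappa$,
\[
\Lambda_i=-\frac{m_i-1}2+\log\cosh\bigl(h_i\sqrt{m_i-1}\bigr)\le\frac{m_i-1}2+\sqrt{m_i}\,|g_i|\le\varphi(m_i)+\sqrt{m_i}\,(1+|g_i|).
\]
Let $T\ge\Lambda$ be the sum of the right sides. By (\ref{eq.phi}), $\sum_{m_i\le\kappa}(m_i-1)^2\le4\kappa D$ and $\sum_{m_i>\kappa}m_i\le8D$. Therefore
\[
\E T\le D+16D/\sqrt\kappa,\qquad{\rm Var}(T)\le2\kappa D+8D .
\]
By Chebyshev's inequality, $T\le D+C(1+D)^{3/4}$ outside an event of probability $1/2592$. Combine this with (\ref{eq.pos}) and the identity $\P(g^TWg>0)=\E[e^{-\Lambda}{\bf 1}\{h^TWh>0\}]$, and enlarge $C$. $\Box$

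\medskip
For the second lemma we use Theorem 3.3 and inequality (3.9) in the arXiv version of Adamczak et al.\ (2011). Let $z_1,\ldots,z_p$ be independent centered vectors on the sphere of radius $\sqrt N$ in $\R^N$, whose one-dimensional marginals have subexponential norm bounded by an absolute constant. Let $1\le\nu\le\min(N,p)$ be an integer and $\eta=\log\bigl(ep/(\nu\sqrt{\nu/N})\bigr)$. Then, with probability at least $1-Ce^{-c\eta\sqrt\nu}$, every $v\in\R^p$ with at most $\nu$ nonzero entries satisfies
\begin{equation}\label{eq.rip}
\Bigl|\,\frac1N\Bigl|\sum_jv_jz_j\Bigr|^2-|v|^2\Bigr|\le C\eta\sqrt{\nu/N}\,|v|^2 .
\end{equation}
Its application to centered rank-one matrices follows Fengler and Jung (2019).

\begin{lemma}\label{lem.out}
If $M$ is fixed and $D(M)=L+L^{4/5}$, then $\P(M\in\cC_X)\to0$ as $L\to\infty$, uniformly in $n$ and $M$.
\end{lemma}

\pf Assume $\tr M=n$, and put $f(x)=(\det M)^{-1/2}(x^TM^{-1}x)^{-n/2}$. Computing the volume of the ellipsoid $\{x:x^TM^{-1}x\le1\}$ in polar coordinates gives $\E f(x_j)=1$. By Markov's inequality, $\sum_jf(x_j)\le Lp$ with probability at least $1-1/L$. We work on this event.

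Suppose that $M=n\sum_jt_jx_jx_j^T$ with $t\ge0$. Then $\sum_jt_j=1$ and $\sum_jt_jx_j^TM^{-1}x_j=1$. Summing over the indices with $t_j>0$ and using Jensen's inequality three times,
\[
D(M)\le\sum_jt_j\log f(x_j)=\sum_jt_j\log\frac{f(x_j)}{t_j}+\sum_jt_j\log t_j\le\log(Lp)+\log|t|^2 .
\]
Since $p=n^2e^L$, this says that
\begin{equation}\label{eq.spread}
\exp(L^{4/5})\le L\,n^2|t|^2 .
\end{equation}
We show that $n|t|\le CL^2$, which contradicts (\ref{eq.spread}) for large $L$. This is clear if $n\le L^2$, so let $n>L^2$.

Put $z_j=(nx_jx_j^T-I)/\sqrt{1-1/n}$. These are centered vectors of length $n$ in $\R^{n^2}$. Let $|W|=1$, let $W_0$ be the traceless symmetric part of $W$, and write $x=g/|g|$ with $g\sim\mathcal N(0,I)$. Then
\[
\langle nxx^T-I,W\rangle=nx^TW_0x=\E(g^TW_0g\mid x).
\]
The variable $g^TW_0g$ has subexponential norm at most $C|W_0|\le C$, and conditioning does not increase this norm. So (\ref{eq.rip}) applies with $N=n^2$ and $\nu=\lfloor n^2/L^3\rfloor$. Here $\eta=L+O(\log L)$ and $\eta\sqrt{\nu/N}\to0$. Thus, with probability tending to one,
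\[
\frac n2|v|\le\Bigl|\sum_jv_jz_j\Bigr|\le2n|v|\quad\mbox{for all $v$ with at most $\nu$ nonzero entries.}
\]
Split $t$ into pieces $t^{(0)},t^{(1)},\ldots$ of $\nu$ entries each, in decreasing order, the last piece possibly shorter. Then $\sum_{i\ge1}|t^{(i)}|\le\|t\|_1/\sqrt\nu=1/\sqrt\nu$. Also $|\sum_jt_jz_j|\le\sqrt2\,|M-I|$, and (\ref{eq.phi}) gives $|M-I|^2\le16D(M)+64D(M)^2\le CL^2$. By the triangle inequality,
\[
\frac n2|t^{(0)}|\le CL+\frac{2n}{\sqrt\nu}.
\]
Hence $n|t|\le CL+5n/\sqrt\nu\le CL^{3/2}$. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm.phase}:} (i) Fix a set $J$ of $p_0=\lfloor p/2\rfloor$ columns, and let $\delta=\exp(-L+L^{4/5}/2)$. The sets $\{x:x^TWx>0\}$ form a class of VC dimension at most $n^2$. We apply the $\varepsilon$-net theorem (Blumer et al., 1989), which requires $p_0\ge8/\delta$. The probability that some set in the class of measure greater than $\delta$ contains no $x_j$ with $j\in J$ is at most
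\[
2\Bigl(\frac{2ep_0}{n^2}\Bigr)^{n^2}2^{-\delta p_0/2}\le2\exp\Bigl(n^2\bigl(1+L-ce^{L^{4/5}/2}\bigr)\Bigr)\longrightarrow0 .
\]
Work outside this event, and let $M$ be any matrix with $D(M)\le L-L^{4/5}$. Suppose $M$ is not in the cone generated by the $x_jx_j^T$, $j\in J$. By separation, there is a symmetric $W\ne0$ with $\tr(WM)\ge0$ and $x_j^TWx_j\le0$ for all $j\in J$. For large $L$, Lemma \ref{lem.depth} shows that $\{x:x^TWx>0\}$ has measure greater than $\delta$. This is a contradiction. Apply the conclusion to $M=M_\lambda$ and two disjoint sets $J$, and use (\ref{eq.M}).

(ii) By Theorem \ref{thm.two}, the solution is unique for $\lambda\ge s_n$. If all the $s_i$ are equal, then $D(M_\lambda)=0$ for $\lambda<s_n$ and there is nothing more to prove. Otherwise, on $(-\infty,s_n)$,
\[
\frac{\partial}{\partial\lambda}D(M_\lambda)=\frac12\sum_i\frac1{s_i-\lambda}-\frac{n^2}{2\sum_i(s_i-\lambda)}>0,
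\]
and $D(M_\lambda)$ increases from $0$ to $\infty$. Let $\lambda_+$ be the real number at which it equals $L+L^{4/5}$. With probability tending to one, $I\in\cC_X$ by the proof of (i), and $M_{\lambda_+}\notin\cC_X$ by Lemma \ref{lem.out}. Since $M_{\lambda_+}=M_\lambda+(\lambda-\lambda_+)I$, it follows that $M_\lambda\notin\cC_X$ for all $\lambda\ge\lambda_+$. Theorem \ref{thm.two} completes the proof. $\Box$

\begin{corollary}\label{cor.noise}
Let $X$ be as in Theorem \ref{thm.phase}, and let $Y$ be independent of $X$ with independent $\mathcal N(0,\sigma^2)$ entries. Suppose that $L\to\infty$, $L/n\to0$ and $d/n\to\infty$, and fix $0<\varepsilon<1$. With probability tending to one, simultaneously for all $\lambda>0$,
\begin{align*}
\frac\lambda\sigma\le\sqrt d-(1+\varepsilon)\frac{n}{4\sqrt L}&\quad\Longrightarrow\quad\mbox{two nonzero solutions have disjoint supports},\\
\frac\lambda\sigma\ge\sqrt d-(1-\varepsilon)\frac{n}{4\sqrt L}&\quad\Longrightarrow\quad\mbox{the solution is unique}.
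\end{align*}
In particular, uniqueness along the whole path has a sharp threshold at $d=n^2/(16\log(p/n^2))$.
\end{corollary}

\pf Take $\sigma=1$, and let $\xi_i=s_i-\sqrt d$, with mean $\bar\xi$. With probability tending to one, $\max_i|\xi_i|\le2\sqrt n$ (Davidson and Szarek, 2001, Theorem II.13). The empirical distribution of the numbers
\[
\frac{s_i^2-d}{2\sqrt{nd}}=\frac{\xi_i}{\sqrt n}\Bigl(1+\frac{\xi_i}{2\sqrt d}\Bigr)
\]
converges to the semicircle law on $[-1,1]$, which has variance $1/4$ (Bai and Yin, 1988). So $\sum_i(\xi_i-\bar\xi)^2=(1+o_P(1))n^2/4$.

Let $\lambda=\sqrt d-a$ with $a=(1\pm\varepsilon)n/(4\sqrt L)$; this value may be negative. Then $a/\sqrt n\to\infty$. The eigenvalues of $M_\lambda$, scaled to have mean one, are $1+(\xi_i-\bar\xi)/(a+\bar\xi)$. Since $\varphi(m)\sim(m-1)^2/4$ as $m\to1$,
\[
D(M_\lambda)=(1+o_P(1))\frac{n^2}{16a^2}=(1+o_P(1))\frac{L}{(1\pm\varepsilon)^2}.
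\]
Now use the monotonicity of $D(M_\lambda)$, and apply Theorem \ref{thm.phase} conditionally on $Y$. $\Box$

\section{Discussions}\label{sec.disc}

Almost sure uniqueness of the selected set extends from the Lasso to the whole simultaneous $\ell_1$-$\ell_q$ family, except at the exponents $q=2k/(2k-1)$. The exceptions include the group Lasso. The failure needs both a standardized design and a shared one.

Suppose first that the column lengths are allowed to vary. This is the same as using the penalty $\lambda\sum_jw_j\|b_j\|_q$ with positive weights. For fixed data the optimal value is concave in $w$, and every solution provides a supergradient $(\lambda\|b_j\|_q)_j$. A concave function is differentiable almost everywhere, so for almost every $w$ the row norms are unique, whatever $q$ is. Perturbing the weights therefore restores uniqueness, but it only lets the perturbation choose among the tied solutions.

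Suppose next that there is one response and that each grouped variable has its own standardized column, as in the main model of Liu and Zhang (2008). Let $\beta$ be a solution and $r$ its residual, which is nonzero when the response is nonzero. As in (\ref{eq.env}), the derivative of the optimal value in the $j$-th column is $-\beta_jP_jr$ for almost all data. This determines $\beta_j$ unless the column is parallel to $r$. Generically at most one column is, and its coefficient is then determined by the fit. So this estimator is generically unique for every $q$.

We leave three questions open. When no tight design exists, Theorem \ref{thm.crit} characterizes $d^*(n,q)$, but we do not know whether it always equals the least $d$ for which $\cE$ is nonempty. For $q'=4,6,\ldots$ we have no analogue of Theorem \ref{thm.phase} with growing $n$. For $q=2$ our threshold does not cover $p$ proportional to $n^2$. That regime resembles the dual of random ellipsoid fitting, whose sharp threshold is now known (see Misiakiewicz and Wen, 2026).

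\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Adamczak, R., Litvak, A., Pajor, A. and Tomczak-Jaegermann, N. (2011). Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. {\it Constr. Approx.} {\bf 34}. arXiv:0904.4723.
\item Ali, A. and Tibshirani, R. J. (2019). The generalized lasso problem and uniqueness. {\it Electron. J. Stat.} {\bf 13}.
\item Bai, Z. D. and Yin, Y. Q. (1988). Convergence to the semicircle law. {\it Ann. Probab.} {\bf 16}.
\item Bannai, E. and Bannai, E. (2009). A survey on spherical designs and algebraic combinatorics on spheres. {\it European J. Combin.} {\bf 30}.
\item Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. (1989). Learnability and the Vapnik--Chervonenkis dimension. {\it J. ACM} {\bf 36}.
\item Bolte, J., Daniilidis, A. and Lewis, A. (2011). Generic optimality conditions for semialgebraic convex programs. {\it Math. Oper. Res.} {\bf 36}.
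\item Cahill, J. and Chen, X. (2013). A note on scalable frames. {\it Proc. SampTA}.
\item Chen, X., Kutyniok, G., Okoudjou, K., Philipp, F. and Wang, R. (2015). Measures of scalability. {\it IEEE Trans. Inform. Theory} {\bf 61}.
\item Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. In {\it Handbook of the Geometry of Banach Spaces, Vol. I}. North-Holland.
\item Delsarte, P., Goethals, J.-M. and Seidel, J. (1977). Spherical codes and designs. {\it Geom. Dedicata} {\bf 6}.
\item Dyer, M., F\"uredi, Z. and McDiarmid, C. (1992). Volumes spanned by random points in the hypercube. {\it Random Structures Algorithms} {\bf 3}.
\item Fengler, A. and Jung, P. (2019). On the restricted isometry property of centered self Khatri--Rao products. arXiv:1905.09245.
\item Hayakawa, S., Lyons, T. and Oberhauser, H. (2023). Estimating the probability that a given vector is in the convex hull of a random sample. {\it Probab. Theory Related Fields} {\bf 185}.
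\item Hayakawa, S., Oberhauser, H. and Lyons, T. (2023). Hypercontractivity meets random convex hulls: analysis of randomized multivariate cubatures. {\it Proc. R. Soc. A} {\bf 479}.
\item Koelle, S. and Meila, M. (2024). Isometry pursuit. arXiv:2411.18502.
\item Liu, H. and Zhang, J. (2008). On the $\ell_1$-$\ell_q$ regularized regression. arXiv:0802.1517.
\item Lyubich, Y. and Vaserstein, L. (1993). Isometric embeddings between classical Banach spaces, cubature formulas, and spherical designs. {\it Geom. Dedicata} {\bf 47}.
\item Mauchly, J. (1940). Significance test for sphericity of a normal $n$-variate distribution. {\it Ann. Math. Statist.} {\bf 11}.
\item Mishkin, A. and Pilanci, M. (2023). Optimal sets and solution paths of ReLU networks. {\it Proc. ICML}. arXiv:2306.00119.
\item Misiakiewicz, T. and Wen, G. (2026). The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.
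\item O'Donnell, R. (2014). {\it Analysis of Boolean Functions}. Cambridge University Press.
\item Reznick, B. (1992). Sums of even powers of real linear forms. {\it Mem. Amer. Math. Soc.} {\bf 96}.
\item Rockafellar, R. T. (1970). {\it Convex Analysis}. Princeton University Press.
\item Roth, V. and Fischer, B. (2008). The group-Lasso for generalized linear models: uniqueness of solutions and efficient algorithms. {\it Proc. ICML}.
\item Schneider, U. and Tardivel, P. (2022). The geometry of uniqueness, sparsity and clustering in penalized estimation. {\it J. Mach. Learn. Res.} {\bf 23}.
\item Shenouda, J., Parhi, R., Lee, K. and Nowak, R. (2024). Variation spaces for multi-output neural networks: insights on multi-task learning and network compression. {\it J. Mach. Learn. Res.} {\bf 25}.
\item Spingarn, J. and Rockafellar, R. T. (1979). The generic nature of optimality conditions in nonlinear programming. {\it Math. Oper. Res.} {\bf 4}.
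\item Tibshirani, R. J. (2013). The lasso problem and uniqueness. {\it Electron. J. Stat.} {\bf 7}.
\item Turlach, B., Venables, W. and Wright, S. (2005). Simultaneous variable selection. {\it Technometrics} {\bf 47}.
\item van den Dries, L. (1998). {\it Tame Topology and O-minimal Structures}. Cambridge University Press.
\item Vogt, J. and Roth, V. (2012). A complete analysis of the $\ell_{1,p}$ group-Lasso. {\it Proc. ICML}. arXiv:1206.4632.
\item Wilkie, A. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. {\it J. Amer. Math. Soc.} {\bf 9}.
\end{list}}

\end{document}
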